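# On exponential lower bounds for active signature methods in three-period retail pricing with inter-item constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Retail prices are linked across time by inventory and across products by inter-item rules. Kannan, Kreimeier and Walther solve such pricing problems with the Quadratic Constrained Active Signature Method (QCASM), for which they give a finite termination theorem under convexity and the linear independence kink qualification (LIKQ). We show that no subexponential bound is possible once inter-item constraints are present. Our instances have three periods, each with its own price windows, and concave demand with at most two pieces.

We construct instances with $O(n)$ products, a unique local maximizer, and a feasible starting plan from which QCASM earns less than $1/n$ of the optimal revenue during its first $2^n$ iterations, under every pivot rule. The data are polynomially bounded, and the bound survives an arbitrarily small perturbation that yields LIKQ at every feasible point. With data of polynomial bit length, every continuous feasible ascent from the starting plan to the maximizer meets more than $2^n$ signature domains. Finding any local maximizer of a three-period problem is PLS-hard, even under LIKQ. For two periods and $N$ products, $4N+2$ convex quadratic programs suffice to find one.

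**Keywords** Retail · Nonsmooth optimization · Active signature method · Pivot rules · Local search

## 1 Introduction and survey

A retailer cannot set prices one at a time. A discount today uses stock that could have been sold tomorrow, and business rules require some products to stay more expensive than others. Kannan et al. (2025) describe both effects in a continuous model with windows for promotion and markdown prices. When demand is the minimum of two decreasing affine functions, the revenue is concave.

They write the problem in abs-quadratic form and solve it by QCASM. Their Theorem 3.6 asserts finite termination when the objective is convex on a compact feasible set and LIKQ holds throughout. Their computations omit inter-item constraints, and their Sect. 2.3 expects that these can be restored without loss of tractability. We ask how much more than finiteness can be true.

**Underlying nonconvexity** A stock constraint bounds a concave function of the prices from above, so the feasible set need not be convex. For independent products, using sales as the variables removes this difficulty. Inter-item constraints are linear in prices and obstruct that substitution.

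**Lower bounds for active-set methods** Exponential bounds for particular pivot rules go back to Klee and Minty (1972). Disser and Mosis (2025) and Bach et al. (2026) obtain bounds for all pivot rules by maximizing nonconcave functions over polytopes. In the nonsmooth setting, Nesterov's Chebyshev–Rosenbrock function has a valley with exponentially many bends (see Gürbüzbalaban and Overton 2012). It is nonconvex and uses nested absolute values. Discrete problems in which all ascents are long appear in Schäffer and Yannakakis (1991) and Kaznatcheev and Volgering (2026).

These results do not cover the retail model. Its revenue is separable and strictly concave, its absolute values are not nested, and each kink involves a single price. We borrow the folding map behind Nesterov's example and the approximation of squares of Yarotsky (2017). Encoding a circuit through penalties is also a known idea; see Fearnley et al. (2024). The new step is to obtain the gates and their exact penalties from stock limits and revenue alone.

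**Contributions:** We address three questions for problems with three periods, period-specific price windows and inter-item constraints.

- **Pivot rules:** From a suitable feasible plan, every pivot rule needs exponentially many iterations to earn even a small fraction of the optimum (Theorem 4.2). Our instances have $2^{O(n)}$ pairs of signatures and working sets, so the count behind the finiteness proof has the right order in the exponent.
- **Other ascent methods:** With data of polynomial bit length, every continuous feasible ascent from that plan to the maximizer meets exponentially many signature domains (Theorem 4.3).
- **Other starting points and algorithms:** Computing any local maximizer is PLS-hard, even under LIKQ (Theorem 4.4).

The last two results need the third period (Proposition 2.1). Section 2 states the model, Sect. 3 embeds piecewise linear computations in it, Sect. 4 proves the lower bounds, and Sect. 5 concludes.

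## 2 Problem formulation

There are $N$ products and $T$ periods. Product $i$ has the demand $d_i(p)=\min(a_i-b_ip,\ \tilde a_i-\tilde b_ip)$ in every period, with positive coefficients. Linear demand is obtained by placing one line strictly above the other, and then there is no kink. Given initial stocks $I_i^0$ and replenishments $u_i^t$, the problem is

$$
\begin{aligned}
\max_p\ \ &R(p)=\sum_{i,t}p_i^t\,d_i(p_i^t)\\
\text{subject to}\ \ &I_i^t=I_i^{t-1}+u_i^t-d_i(p_i^t)\ge0,\quad I_i^T\le\bar I &&\text{inventory}\\
&\underline p_i^t\le p_i^t\le\overline p_i^t &&\text{price windows}\\
&p_i^t-p_j^t\ge\kappa_{ij}\quad\text{for }(i,j)\in\mathcal N\text{ and all }t &&\text{inter-item constraints.}
\end{aligned}\tag{1}
$$

This is problem (6) of Kannan et al. (2025), with the inter-item constraints and separate windows of their problem (1) restored.

### 2.1 Properties of QCASM

A *cell* is a closed signature domain, that is, a box that puts each price on a prescribed side of its kink. On a cell, (1) is a convex quadratic program.

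We eliminate the inventory variables. LIKQ then says that the gradients of the active inequalities and the unit vectors of the active kinks are linearly independent. Gradients may be taken on any cell containing the point.

We use only two properties of QCASM (Algorithm 1 of Kannan et al. 2025).

- **(Q1)** The initial working set consists of all active inequalities. Consecutive iterates are feasible and lie in a common cell. The step between them keeps the working set active.
- **(Q2)** An inequality $s_g\ge0$ leaves the working set $W$ only at a point where $\nabla R+\sum_{g\in W}\nu_g\nabla s_g$ is a combination of unit vectors of active kinks, and only if its multiplier $\nu_g$ is negative.

A *pivot rule* is any way of making the remaining choices.

### 2.2 Two periods

The following argument uses lattices in the manner of Topkis (1978). The idea of making all upward moves first appears in Kolmogorov and Shioura (2009).

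**Proposition 2.1** *Let $T=2$. From every feasible plan, a local maximizer can be reached along at most $4N+2$ feasible segments, each in one cell, on which $R$ is nondecreasing. Each segment is found by one convex quadratic program. For rational input, the total time is polynomial.*

**Proof** Write $p'\succeq p$ if $p_i'^1\ge p_i^1$ and $p_i'^2\le p_i^2$ for all $i$, with join $\vee$ and meet $\wedge$. Both operations preserve single-variable constraints and inter-item constraints. Since demand decreases in price, the total sales of a product at $p\vee p'$ and at $p\wedge p'$ lie between those at $p$ and $p'$. Hence the feasible set is a lattice. By separability,

$$R(p')=R(p'\vee p)+R(p'\wedge p)-R(p).\tag{2}$$

An *upward step* from $p$ takes the cell containing all nearby points $\succeq p$ and maximizes $R$ over its feasible points $\succeq p$. By concavity, $R$ is nondecreasing on the resulting segment. Unless a new kink is reached, the endpoint is *upward optimal*: no nearby feasible point above it is better. Thus at most $2N+1$ upward steps give an upward optimal plan. At most $2N+1$ downward steps, defined symmetrically, then give a downward optimal plan.

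A downward step from $p$ to $\hat p$ preserves upward optimality. Indeed, let $p'\succeq\hat p$ be feasible and near $\hat p$. Then $p'\vee p$ is near $p$, so $R(p'\vee p)\le R(p)$. The point $p'\wedge p$ lies between $\hat p$ and $p$, so it was a candidate in the step. Now (2) gives $R(p')\le R(\hat p)$.

The final plan is therefore optimal in both directions, and (2) shows that it is a local maximizer. Convex quadratic programs are solvable in polynomial time (Kozlov et al. 1980). The current plan enters only their right-hand sides, so each step adds only polynomially many bits to a common denominator. $\square$

## 3 Embedding approach

From now on $T=3$. We first describe computations by equations in three variables, and then turn each equation into a stock constraint.

### 3.1 Notation and definitions

**Definition 3.1** (wire, gate, network) A *wire* $v$ is a real variable with a period $t(v)\in\{1,2,3\}$. A *gate* $G$ has rational parameters $\beta\in(0,1]$ and $\gamma_G\in[0,1]$, and at most one wire of each period. Its equation is

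$$\psi_1(y_1)+\psi_2(y_2)+\psi_3(y_3)=\gamma_G,\qquad \psi_1(u)=u,\quad\psi_2(u)=\max(\beta u,u),\quad\psi_3(u)=\beta u.$$

Here $y_t$ is its wire of period $t$, or the number $1$ if there is none.

A *network* starts from input wires $x_1,\dots,x_k$ of period 2 and adds gates one at a time. Each gate has exactly one new wire, which must have period 1 if $\beta<1$. Every wire belongs to a gate, and one wire is designated as the *output*.

A *program* is a sequence of operations, each being the constant $1$, a sum, a negation, a halving or an absolute value.

**Lemma 3.2** *Every program is computed by a network with $O(1)$ gates per operation and per input, all with $\beta\in\{\frac12,1\}$ and $\gamma_G\in\{0,\frac12,1\}$.*

**Proof** A gate with $\beta=\gamma_G=1$ and one old wire $u$ gives $-u$ in either of the other periods. Two or three such gates give $u$ or $-u$ in any prescribed period. The same gate without an old wire gives $-1$. With $\beta=1$, $\gamma_G=0$ and two old wires, we obtain their negated sum.

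Now let $\beta=\frac12$. With $\gamma_G=1$ and $u$ in period 3, the new wire is $-u/2$. With $\gamma_G=\frac12$ and $u$ in period 2, it is $-\max(u/2,u)$. Finally, $|u|=4\max(u/2,u)-3u$. $\square$

### 3.2 Description of the instance

Given a network, we create one product for each gate and one for each wire, $N$ in total.

**Prices** Let $(\pi^1,\pi^2,\pi^3)=(24,22,20)$. We introduce coordinates $y\in\mathbb R^{3N}$ by

$$p_G^t=\pi^t+\varepsilon y_G^t,\qquad p_v^t=\pi^t+\mathbf 1_{t\ne t(v)}+\varepsilon y_v^t,$$

and write $y_v=y_v^{t(v)}$. The windows are

- $[-1,1]$ for $y_v$ if $v$ is an input; these coordinates form the vector $x$;
- $[0,B]$ for $y_v^t$ with $t\ne t(v)$;
- $[-B,1]$ for $y_G^t$ if $G$ has no wire of period $t$;
- $[-B,B]$ for all other coordinates.

The numbers $B$ and $\varepsilon$ are fixed in (5) and satisfy $\varepsilon B\le\frac14$. Whenever $v$ is a wire of $G$, we impose $p_v^t\ge p_G^t$ for all $t$. This constraint can be active only for $t=t(v)$.

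**Demands and stocks** There is no replenishment, and $\bar I$ exceeds all stocks. A gate product has

$$d_G(p)=20-\psi_2(p-22),\qquad I_G^0=\sum_t d_G(\pi^t)-\varepsilon\gamma_G .$$

Its final inventory is $\varepsilon\big(\sum_t\psi_t(y_G^t)-\gamma_G\big)$, and its earlier inventories are strictly larger.

Put $(f_G^1,f_G^2,f_G^3)=(16,\,20,\,20+4\beta)$. Let $f_v$ be the sum of $f_G^{t(v)}$ over the gates containing $v$. Let $\delta_v=\delta\in(0,\frac12]$ for the output and $\delta_v=0$ otherwise. A wire product has

$$d_v(p)=b_v(30-p),\qquad b_v=\frac{f_v-\delta_v}{2\pi^{t(v)}-30},\qquad I_v^0=40b_v .$$

This stock is never exhausted. All demands are positive on the windows.

**Structural constraints** Apart from the input windows and the bounds $\pm B$, only the following constraints can be active:

$$y_v^t\ge0\ \ (t\ne t(v)),\qquad y_v-y_G^t\ge0,\qquad \sum_t\psi_t(y_G^t)-\gamma_G\ge0.\tag{3}$$

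In the middle one, $v$ is the wire of $G$ in period $t$, and $y_v$ is replaced by $1$ if there is none. We call these constraints *structural*. Their slacks have the form $s=H(y)-\gamma$, where $H$ is linear on each cell and $\|\gamma\|_\infty\le1$.

**Removing degeneracy** Each inequality that can be active has a datum of its own: a window end, a number $\kappa_{ij}$ or a stock. Following Charnes (1952), we number these inequalities and tighten the $g$th by $\theta^g$ in the $y$-coordinates, where $0\le\theta\le\frac12$. From now on, $\gamma$ includes this change and $X$ denotes the tightened box of inputs.

**Lemma 3.3** *There is a number $\theta_0>0$, computable in polynomial time, such that LIKQ holds at every feasible point whenever $0<\theta<\theta_0$.*

**Proof** Suppose the active rows at some point are dependent. By Cramer's rule and clearing denominators, a dependence has integer coefficients $\alpha_g$ that also make the combination of the unperturbed right-hand sides an integer. We may take $|\alpha_g|\le\Delta$, where $\Delta$ is a computable bound of polynomial bit length that does not depend on $\theta$.

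The kink rows are distinct unit vectors, so some inequality has $\alpha_g\ne0$. Since all rows are active, $\sum_g\alpha_g\theta^g$, summed over the inequalities, is an integer. For $0<\theta<1/(\Delta+1)$, its absolute value lies strictly between $0$ and $1$, a contradiction. $\square$

The next lemma shows that the revenue penalizes every structural slack.

**Lemma 3.4** *On the windows, $R=\mathrm{const}+\varepsilon\Phi(y)$, where*

$$\Phi(y)=\delta\,y_{\mathrm{out}}-\sum_g\mu_gs_g(y)-\varepsilon Q(y).\tag{4}$$

*The sum runs over the structural constraints, and all $\mu_g\ge1$. The function $Q$ is continuously differentiable, with $\|\nabla Q\|_1\le\Lambda:=50BN$ on $[-B,B]^{3N}$.*

**Proof** For a gate, write $p\,d_G(p)=22\,d_G(p)+(p-22)\,d_G(p)$. The first term sums to $22$ times the difference of initial and final inventory. Expanding the second term at $\pi^t$ gives the revenue

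$$\mathrm{const}+\varepsilon\Big(\sum_tf_G^ty_G^t-22s_G\Big)-\varepsilon^2\sum_ty_G^t\psi_t(y_G^t),$$

where $s_G$ is the last slack in (3). Up to a constant, $y_G^t$ equals $y_v$ minus the middle slack in (3). That slack therefore receives the weight $f_G^t$, and the gates together give $y_v$ the coefficient $f_v$.

The revenue of wire $v$ gives $y_v$ the coefficient $-b_v(2\pi^{t(v)}-30)=\delta_v-f_v$. It gives its other two coordinates the coefficients $-b_v(2\pi^t-28)\le-1$. This proves (4) with

$$Q=\sum_{G,t}y_G^t\psi_t(y_G^t)+\sum_{v,t}b_v(y_v^t)^2 .$$

The derivative of $u\psi_t(u)$ is $2\psi_t(u)$, and $\sum_vb_v\le6N$. Hence $\|\nabla Q\|_1\le6BN+36BN$. $\square$

**Slacks as coordinates** For given $x$ and $w$, the system $H(y)=w$ has a unique solution $y=Y(x,w)$, found by substitution. At each gate, the middle equations give two of its three coordinates. The stock equation gives the third, and the remaining middle equation gives the new wire.

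The map $Y$ is continuous and piecewise linear. When its value lies in the cell $\sigma$, it agrees with a linear map $Y_\sigma$. Let $L\ge1$ be an integer that bounds the absolute values of all entries of all $Y_\sigma$. The choice $L=3^{3N}$ always works. Then $Y$ is $L$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. We fix

$$B=5LN,\qquad 0<\delta\le\frac1{2L},\qquad\varepsilon=\frac{\delta}{4\Lambda L}.\tag{5}$$

Let $h_\theta(x)$ be the output coordinate of $Y(x,\gamma)$. For $\theta=0$, this is the function computed by the network.

**Theorem 3.5** (Embedding) *The points $Y(x,\gamma)$, $x\in X$, are feasible, and $\Phi(Y(x,\gamma))=\delta\,(h_\theta(x)+r(x))$ for a function $r$ that is $\frac14$-Lipschitz in $\|\cdot\|_1$. Every feasible $y$ with inputs $x$ and slacks $s$ satisfies*

$$\Phi(y)\le\Phi(Y(x,\gamma))-\tfrac14\|s\|_1.\tag{6}$$

*The local maximizers of the instance are exactly the points $Y(x,\gamma)$ for which $x$ is a local maximizer of $h_\theta+r$ on $X$.*

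**Proof** Since $\|(x,\gamma)\|_1\le4N$, we have $\|Y_\sigma(x,\gamma)\|_\infty\le B-1$ for every $\sigma$. In particular, $Y(x,\gamma)$ is feasible. By (4), we have $r(x)=-(\varepsilon/\delta)\,Q(Y(x,\gamma))$, which has Lipschitz constant at most $\varepsilon\Lambda L/\delta=\frac14$.

For a feasible $y$ and $0\le\tau\le1$, put $y(\tau)=Y(x,\gamma+(1-\tau)s)$. Whenever $\|y(\tau)\|_\infty\le B$, Lemma 3.4 gives

$$\Phi(y(\tau))-\Phi(y)\ge\tau\|s\|_1(1-\delta L-\varepsilon\Lambda L)\ge\tfrac\tau4\|s\|_1 .$$

The choice $\tau=1$ proves (6). For small $\tau$, the points $y(\tau)$ lie in one cell $\sigma$ that contains $y$, and so

$$y(\tau)=(1-\tau)y+\tau Y_\sigma(x,\gamma).$$

These points respect the tightened bounds $\pm B$, have inputs $x$ and have nonnegative slacks. They are therefore feasible, and a local maximizer must have $s=0$. The characterization now follows from (6) and the continuity of $Y$. $\square$

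**Remark** The program $2|x|+x$, with small $\theta>0$, gives an instance with LIKQ and a local maximizer near $x=-1$ that is not global. The global optimality asserted in Theorem 3.6 of Kannan et al. (2025) thus requires more than a convex objective, for example a convex feasible set.

## 4 Lower bounds

### 4.1 The folding instance

Fix $n$ and put $q=n+3$. We apply Lemma 3.2 to the program

$$z_0=x,\qquad z_j=|z_{j-1}|-2^{-j}\quad(j=1,\dots,q),\tag{7}$$

where the constants come from repeated halving. The output is the single input $x$ itself. For $|x|\le1$, we have $|z_j|\le2^{-j}$.

We add one gate with old wire $x$, new wire $o$, a small parameter $\beta_0$, and $\gamma_G=\beta_0$. It computes $y_o=-\max(\beta_0x,x)$. By (3), the $o$-coordinate of $Y(x,w)$ is nondecreasing in every entry of $w$.

For this network, $L$ can be taken to be an absolute constant. Indeed, a unit change in one entry of $w$ changes the result of one operation by $O(1)$. On a cell, (7) propagates changes with factors $\pm1$, and changes in the halving chain sum geometrically. Every coordinate depends, with bounded coefficients, on the arguments of one operation and on $O(1)$ entries of $w$.

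Let $\bar R=O(n)$ be an integer that bounds the revenue of the network products for all $\beta_0$. Put

$$A=n\bar R/\varepsilon,\qquad\beta_0=\delta/(100A).$$

We add a last product $Z$ with ample stock, prices $p_Z^t=24+\varepsilon y_Z^t$ and demand

$$d_Z(p)=A(24+3\beta_0\varepsilon-p).$$

Its windows are $y_Z^1\in[-2,2\beta_0]$ and $y_Z^2,y_Z^3\in[0,2\beta_0]$. We impose $p_Z^t\ge p_o^t$, which can be active only in period 1. If $R_Z$ denotes the revenue of $Z$, then each partial derivative of $R_Z/\varepsilon$ with respect to $y_Z^t$ lies in $[-25A,-23A]$.

The new inequalities take part in the tightening, and Lemma 3.3 applies unchanged. Throughout, $\theta\ge0$ is small compared with $\beta_02^{-n}/L$. The tightening moves each coordinate of $Y(x,\gamma)$ by at most $2L\theta$.

Let $\Gamma$ be the curve of plans with $s=0$ and with the prices of $Z$ as low as possible. It is feasible and is parametrized by $x\in X$. We denote its endpoint near $x=-1$ by $p^0$ and its other endpoint by $p^*$.

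**Lemma 4.1** *The folding instance has the following properties.*

1. *The plan $p^*$ is the only local maximizer.*
2. *Every feasible plan with $x\le-\frac12$ has $R_Z\le3\delta\varepsilon$ and $R<R(p^*)/n$.*
3. *If two feasible plans in one cell both have $\|s\|_1\le S$, then their inputs differ by at most $2^{-n-2}+4L(S+\theta)$.*

**Proof** The improving move $y(\tau)$ in Theorem 3.5 does not raise $y_o$. It therefore remains feasible with the prices of $Z$ fixed. Since $R_Z$ decreases in each price, every local maximizer lies on $\Gamma$. Along $\Gamma$, the function $\Phi$ increases in $x$ at rate at least $3\delta/4$, and $R_Z$ increases as well. This proves the first claim.

If $x\le-\frac12$, then $y_Z^1\ge y_o\ge0$. Hence $R_Z\le3\cdot25\cdot3A\beta_0\varepsilon\le3\delta\varepsilon$ and $R\le2\bar R$. At $p^*$, the coordinate $y_Z^1$ is close to $-1$, so $R(p^*)\ge20A\varepsilon=20n\bar R$. This proves the second claim.

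On a cell, the wire carrying $z_q$ equals $\pm x$ plus a constant plus a linear function of $s$ of size at most $LS$. Its absolute value is at most $2^{-q}+2L\theta+LS$. Comparing the two plans proves the third claim. $\square$

### 4.2 Pivot rules and ascent paths

We can now prove the lower bound for QCASM.

**Theorem 4.2** (Every pivot rule) *Let $\delta=1/(2L)$, and let $\theta\ge0$ be sufficiently small. The folding instance has $O(n)$ products and $O(n)$ inter-item constraints. Started at $p^0$ with any pivot rule, QCASM has revenue below $R(p^*)/n$ throughout its first $2^n$ iterations. For $\theta=0$, all data are quotients of integers bounded by a polynomial in $n$. For $\theta>0$, LIKQ holds at every feasible point.*

**Proof** The sizes follow from $L=O(1)$, $N=O(n)$ and (5). Lemma 3.3 gives LIKQ. The main step is to show that the constraints defining $\Gamma$ cannot leave the working set at a point of $\Gamma$ with $x\le-\frac12$.

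At such a point, the only other constraints and kinks that can be active are the lower bound on $x$ and the kinks $z_j=0$, $j<q$. At most one of them is active. Indeed, in (7), either $x=-1$ or $z_j=0$ forces $|z_i|=2^{-i}$ for all later $i$, and this separation persists for small $\theta$.

Consider the stationarity condition in (Q2). The coordinates of $Z$ show that its three active constraints have multipliers in $[23A,25A]$. Let $\nu_Z$ be the multiplier of its inter-item constraint. In the remaining coordinates, on a cell $\sigma$ containing the point, the condition reads

$$\delta e_x-\varepsilon\nabla Q-\nu_Ze_o+\sum_g(\nu_g-\mu_g)\nabla s_g+\zeta e=0.$$

Here $e$ is the unit vector of the additional active bound or kink, and the last term is absent if there is none.

Fix a structural constraint $g$ and put $\Delta y=Y_\sigma(\lambda,e_g)$. Since $e^\top Y_\sigma(1,0)=\pm1$, we can choose $|\lambda|\le L$ with $e^\top\Delta y=0$. If the last term is absent, we take $\lambda=0$. Then $\|\Delta y\|_\infty\le2L^2$. Moreover, $\Delta y_o\ge-\beta_0L$, because $x\le-\frac12$ and $y_o$ is nondecreasing in the slacks. Multiplying the condition by $\Delta y$ gives

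$$
\begin{aligned}
\nu_g&=\mu_g-\delta\lambda+\varepsilon\nabla Q^\top\Delta y+\nu_Z\Delta y_o\\
&\ge1-\delta L-2\varepsilon\Lambda L^2-25A\beta_0L=1-\tfrac74\delta L>0.
\end{aligned}
$$

By (Q2), no constraint defining $\Gamma$ is released.

All these constraints belong to the initial working set. By (Q1), the next iterate lies on $\Gamma$ as long as they remain in it. By Lemma 4.1 with $S=0$, one step changes $x$ by at most $2^{-n}/3$. By induction, the first $2^n$ iterations stay on $\Gamma$ with $x\le-\frac23+\theta$. The second part of Lemma 4.1 completes the proof. $\square$

A smaller value of $\delta$ confines every ascent to a thin neighborhood of $\Gamma$ while $x\le-\frac12$.

**Theorem 4.3** (Every ascent path) *Let $\delta=2^{-n}/(1000L)$. For a suitable $\theta>0$, the folding instance has polynomial encoding length, satisfies LIKQ everywhere, and has the following property. Every continuous feasible path that starts at $p^0$, keeps $R\ge R(p^0)$ and reaches revenue $R(p^*)/n$ needs more than $2^n$ cells to cover it.*

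**Proof** Choose $\theta<\theta_0$ of polynomial bit length and as small as Sect. 4.1 requires. Let $y^0$ be the network coordinates of $p^0$, and consider a point of the path with $x\le-\frac12$.

Lemma 4.1 gives $\Phi(y)\ge\Phi(y^0)-3\delta$. Theorem 3.5 gives $\Phi(Y(x,\gamma))\le\Phi(y^0)+\delta$. By (6), we obtain $\|s\|_1\le16\delta$. Two such points in one cell have inputs that differ by at most

$$2^{-n-2}+64L\delta+4L\theta\le2^{-n}/3 .$$

To reach revenue $R(p^*)/n$, the path must take every input value in $[-1+\theta,-\frac12]$. This requires more than $2^n$ cells. $\square$

A segment is covered by $O(n)$ cells. Hence every ascent method that starts at $p^0$ and moves along feasible segments needs $\Omega(2^n/n)$ steps, even if it changes many signs and constraints at once.

**Remark** The starting plan matters in Theorem 4.3. If the upper ends of all windows form a feasible plan, then the segment from it to any other feasible plan is feasible. The next result covers such starting plans as well.

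### 4.3 Arbitrary starting points

The class PLS of Johnson et al. (1988) consists of the local search problems with polynomial-time improvement steps. Schäffer and Yannakakis (1991) proved the following problem PLS-complete: given a graph with positive integer edge weights $c_{ij}$, find a cut whose weight cannot be increased by moving one vertex. Equivalently, find $\xi\in\{\pm1\}^k$ with $\xi_i\sum_jc_{ij}\xi_j\le0$ for all $i$.

The perturbation that yields LIKQ can create new local maxima. We therefore need a reduction that tolerates small shifts of all kinks.

**Theorem 4.4** *Computing a local maximizer of (1) is PLS-hard for $T=3$, even without replenishment and with LIKQ at every feasible point.*

**Proof** Number the edges $l=1,\dots,m$, and let $C$ be their total weight. Put

$$F(x)=\sum_ix_i-2\sum_{\{i,j\}}c_{ij}x_ix_j .$$

At $\xi\in\{\pm1\}^k$, every partial derivative of $F$ is an odd integer. If $\xi_i\,\partial_iF(\xi)\ge1$ for all $i$, then $\xi$ is a locally maximal cut.

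*The program.* We use $x_ix_j=(\frac{x_i+x_j}2)^2-(\frac{x_i-x_j}2)^2$. Any recursion $z_j=|z_{j-1}|-\tau_j$ satisfies

$$\sum_{j=1}^q2\tau_j|z_{j-1}|=z_0^2-z_q^2+\sum_{j=1}^q\tau_j^2 .\tag{8}$$

Let $\tilde F$ result from $F$ by replacing each square with the left side of (8), where $\tau_j=2^{-j}$ and $q$ is chosen below. Let $\rho$ be the largest power of $\frac12$ with $16C(m+2)\rho\le1$. We embed a program for

$$h=\tilde F-(2C+3)P,\qquad P(x)=\sum_{l=\{i,j\}}\big(1-l\rho-\max(|x_i|,|x_j|)\big)^+,$$

computing each $|x_i|$ once. We take $L=3^{3N}$ and $\delta=1/(2L)$.

*Effect of the perturbation.* In $h_\theta$, each linear operation acquires an additive constant. Each absolute value $|u|$ becomes $|u+\eta|+\eta'$. All these constants are $O(\theta)$. Up to an additive constant, $P$ therefore becomes

$$\sum_{l=\{i,j\}}\min(D_{li},D_{lj})^+,\qquad D_{li}=\alpha_{li}-|x_i-\chi_i| .$$

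For small $\theta$, each $\alpha_{li}$ is within $\rho/4$ of $1-l\rho$, each $|\chi_i|$ is at most $\rho/4$, and the ends of $X$ are within $\rho/4$ of $\pm1$.

We apply (8) to the perturbed recursion. Its one-sided slopes are $\pm1$, and $|z_q|\le2^{-q}+O(q\theta)$. The one-sided derivatives of each approximate square thus have error $O(2^{-q}+q\theta)$. We choose $q=O(1+\log C)$ and $\theta$ so that the derivatives of the perturbed $\tilde F$ along $\pm e_i$ are within $\frac18$ of $\pm\partial_iF$. All requirements, including $0<\theta<\theta_0$, can be met with polynomially many bits.

Now take a local maximizer of the retail instance, with inputs $x$. By Theorem 3.5, the derivative of $h_\theta$ in every feasible direction $\pm e_i$ is at most $\frac14$. Let $\xi_i$ be the sign of $x_i-\chi_i$, with $\xi_i=1$ at zero. We call $\xi_ie_i$ the *outward* direction. Moving outward never increases $P$, and it is feasible whenever some $D_{li}\ge0$.

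*Step 1: no edge has both $D_{li}>0$ and $D_{lj}>0$.* Otherwise, move the endpoint with the smaller value outward. Then $P$ falls at rate at least $1$, while $\tilde F$ falls at rate at most $2C+2$. So $h_\theta$ rises at rate at least $1$, a contradiction.

*Step 2: $|x_i-\chi_i|\ge1-(m+1)\rho$ for all $i$.* A coordinate satisfying this inequality is within $(m+2)\rho$ of $\xi_i$. If all neighbors of $i$ satisfy it, then

$$|\partial_iF(x)-\partial_iF(\xi)|\le2C(m+2)\rho\le\tfrac18 .\tag{9}$$

Suppose $i$ violates it. Then $D_{li}>0$ on all edges at $i$. By Step 1, we have $D_{lj}\le0$ at their other ends, so (9) applies. The coordinate $x_i$ can move in both directions without changing $P$. Since $|\partial_iF(\xi)|\ge1$, one direction has derivative at least $\frac34$, a contradiction. In particular, (9) holds for all $i$.

*Step 3: the set $U=\{i:\xi_i\,\partial_iF(\xi)\le-1\}$ is empty.* For $i\in U$, moving inward raises $\tilde F$ at rate at least $\frac34$, so it must raise $P$. By Step 1, some edge $l=\{i,j\}$ then has $D_{li}=0<D_{lj}$. We say that $l$ *blocks* $i$.

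Choose the largest $l$ that blocks a vertex of $U$, and let $j$ be its other end. This vertex can move outward. If $j\notin U$, that move has derivative at least $\frac34$. Hence $j\in U$, and some edge $l'$ blocks $j$. Now $\alpha_{l'j}=|x_j-\chi_j|<\alpha_{lj}$, which implies $l'>l$. This contradicts the choice of $l$.

Thus $\xi$, the sign vector of $x$, is a locally maximal cut. $\square$

**Remark** If LIKQ is not required and replenishment is allowed, Theorem 4.4 also holds with the same price bounds in all periods. In Sect. 3.2, the lower ends of a product's windows form a decreasing triple $\alpha^1>\alpha^2>\alpha^3$, and so do the upper ends. For each triple, add a product with linear demand $d$, price bounds $[\alpha^3,\alpha^1]$, no initial stock, and replenishments $d(\alpha^1)$, $d(\alpha^2)$ and $d(\alpha^3)+\bar I$. Its constraints force $p^t=\alpha^t$. Inter-item constraints with these products then replace the windows.

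## 5 Conclusion

This work examined how far the finite termination of QCASM can be strengthened for retail pricing with concave demand. With three periods, separate price windows and inter-item constraints, the worst-case iteration count is exponential under every pivot rule. This holds even when the only local maximizer is global. Other feasible ascent methods face the same obstacle, and a polynomial algorithm for a local maximizer would solve every problem in PLS. With two periods, a linear number of convex subproblems is enough.

Our unconditional bounds use a chosen starting plan and inter-item constraints. They leave open the iteration count from base prices, and the count for the independent products used in the experiments of Kannan et al. (2025).

## References

Bach E, Disser Y, Huiberts S, Mosis N (2026) An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648. Preliminary version in SODA 2026

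Charnes A (1952) Optimality and degeneracy in linear programming. Econometrica 20:160–170

Disser Y, Mosis N (2025) An unconditional lower bound for the active-set method on the hypercube. In: IPCO 2025. arXiv:2502.18019

Fearnley J, Goldberg PW, Hollender A, Savani R (2024) The complexity of computing KKT solutions of quadratic programs. In: STOC 2024

Gürbüzbalaban M, Overton ML (2012) On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. Nonlinear Anal 75:1282–1289

Johnson DS, Papadimitriou CH, Yannakakis M (1988) How easy is local search? J Comput Syst Sci 37:79–100

Kannan A, Kreimeier T, Walther A (2025) On solving nonsmooth retail portfolio maximization problems using active signature methods. Comput Manag Sci 23(1). https://doi.org/10.1007/s10287-025-00544-3

Kaznatcheev A, Volgering W (2026) All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156

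Klee V, Minty GJ (1972) How good is the simplex algorithm? In: Inequalities III. Academic Press, pp 159–175

Kolmogorov V, Shioura A (2009) New algorithms for convex cost tension problem with application to computer vision. Discrete Optim 6:378–393

Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. USSR Comput Math Math Phys 20(5):223–228

Schäffer AA, Yannakakis M (1991) Simple local search problems that are hard to solve. SIAM J Comput 20:56–87

Topkis DM (1978) Minimizing a submodular function on a lattice. Oper Res 26:305–321

Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. Neural Netw 94:103–114
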